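# An order-optimal error estimate for the Gower–Richtárik method with Markov sampling on inconsistent linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent sketches, Morijiri, Aishima and Matsuo showed that the mean square error of the Gower–Richtárik (sketch-and-project) method decays at rate $1-\lambda$ down to the level $\delta^2/\lambda$, where $\delta$ measures the noise. We prove an estimate for sketches generated by any stationary Markov chain with finite mixing time $\tau$. For independent sketches it reduces to theirs, constants included. In general it replaces $1/\lambda$ by $O(\tau^2+r^2/\lambda)$, where $r$ is the relaxation time, with no further dependence on the dimension. For all $\lambda\le1/2$ and $r\le\tau$, this order is optimal in the worst case over dimensions and block sketches.

## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ have full column rank, and write $b=Ax^*+\eta$ with a noise vector $\eta$. The randomized Kaczmarz method repeatedly projects its iterate $x^k$ onto the solution set of one randomly chosen equation of $Ax=b$. Strohmer and Vershynin [1] established its exponential convergence for $\eta=0$. Needell [2] and Zouzias and Freris [3] bounded the error $z^k:=x^k-x^*$ for $\eta\ne0$.

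Morijiri, Aishima and Matsuo [5, Theorem 2] carried the latter bound over to the framework of Gower and Richtárik [4]. In the notation of Section 2, their result is
$$
\mathbf E\|z^k\|_B^2\le\alpha^k\|z^0\|_B^2+\frac{\delta^2}{1-\alpha},\qquad \delta^2:=\eta^T\mathbf E[Y]\eta. \tag{1}
$$
The last term is called the horizon. It cannot be lowered in terms of $\alpha$ and $\delta$: the Kaczmarz method attains it in the limit for the equations $x=w$, $x=-w$ with $x^*=0$. Other work gives exact error formulas for the Kaczmarz method [6], identifies the limiting mean for block methods [7], and allows noise in $A$ [8].

All these results assume independent samples. Independence is unavailable when, for example, the equations are stored on a network and the iterate moves between neighboring nodes. The proof of (1) then breaks down, because the conditional mean of the next projection is typically singular.

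The closest earlier work on dependent data is the analysis of adaptive filters under conditional excitation, notably by Guo [9]. It freezes the iterate over a window of steps. Applied here with a window of length $\tau$, the mixing time, that argument replaces $1/\lambda$ by a quantity of order at least $\tau^2/\lambda$, where $\lambda=1-\alpha$. Bounds for stochastic gradient descent with Markov sampling [10, 11] also carry the mixing time as a factor, and they rely on a choice of step size.

We show that the mixing time need only be added. For every stationary Markov chain with finite mixing time $\tau$ and relaxation time $r$,
$$
\mathbf E\|z^k\|_B^2\le2e^{-k/H}\|z^0\|_B^2+H\delta^2,\qquad H=O\Big(\tau^2+\frac{r^2}{\lambda}\Big). \tag{2}
$$
This follows from Theorem 2, which contains (1) exactly. For a walk on an expander graph with $m$ vertices, (2) gives $H=O(\log^2m+1/\lambda)$ in place of $(\log^2m)/\lambda$. Section 4 shows that both terms of $H$ are necessary for general sketches, and that reversibility does not remove the square on $r$.

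## 2. Gower–Richtárik method with Markov sampling

Fix a positive definite $B\in\mathbb R^{n\times n}$. For a sketch $S\in\mathbb R^{m\times q}$, put
$$
Y:=S(S^TAB^{-1}A^TS)^\dagger S^T,\qquad Z:=A^TYA.
$$
Let $\xi_0,\xi_1,\dots$ be a stationary Markov chain on a measurable space, with kernel $K$ and invariant law $\pi$. It need not be reversible. The $k$th sketch is a measurable function $S(\xi_k)$. From a fixed $x^0$, the method computes
$$
x^k=x^{k-1}-B^{-1}A^TY(\xi_k)(Ax^{k-1}-b). \tag{3}
$$

The expectations $\mathbf E[Y]$ and $\mathbf E[Z]$ refer to $\pi$. We assume $\delta<\infty$ and $\mathbf E[Z]\succ0$, and set
$$
M:=B^{-1/2}\mathbf E[Z]B^{-1/2},\qquad\alpha:=1-\lambda_{\min}(M).
$$
From now on, $\lambda$ is any number with $0<\lambda\le1-\alpha$.

Two sequences measure the dependence. For $j\ge1$, let
$$
\varepsilon_j:=\sup_\xi\|K^j(\xi,\cdot)-\pi\|_{\rm TV},
$$
and let $\kappa_j$ be the norm of $K^j$ on the mean-zero subspace of $L^2(\pi)$. Put $\kappa_0:=1$. The mixing time and the relaxation time are
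$$
\tau:=\min\{j\ge1:\varepsilon_j\le1/4\},\qquad r:=\min\{j\ge1:\kappa_j\le1/2\}.
$$
We assume $\tau<\infty$. Submultiplicativity gives the standard bounds $\varepsilon_{j\tau}\le2^{-j}$ (see [12, Ch. 4]) and $\kappa_j\le2^{-\lfloor j/r\rfloor}$. Interpolation between $L^1$ and $L^\infty$ gives $\kappa_j\le2\sqrt{\varepsilon_j}$, so $r\le4\tau$. The ratio $\tau/r$ can be arbitrarily large.

It is convenient to use the variables
$$
e_k:=B^{1/2}z^k,\qquad P(\xi):=B^{-1/2}Z(\xi)B^{-1/2},\qquad u_k:=B^{-1/2}A^TY(\xi_k)\eta,
$$
with $P_k:=P(\xi_k)$. Since $YAB^{-1}A^TY=Y$, the matrix $P_k$ is an orthogonal projection, $P_ku_k=u_k$, and $\mathbf E\|u_k\|^2=\delta^2$. The iteration becomes
$$
e_k=(I-P_k)e_{k-1}+u_k. \tag{4}
$$
The two summands are orthogonal, and therefore
$$
\mathbf E\|e_k\|^2=\mathbf E\|e_{k-1}\|^2-\mathbf E\|P_ke_{k-1}\|^2+\delta^2. \tag{5}
$$
This is the expectation of [5, Lemma 1], and it does not need independence.

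## 3. Error analysis under Markov sampling

For independent sketches, (1) follows from (5) and the inequality $\lambda\mathbf E\|e_{k-1}\|^2\le\mathbf E\|P_ke_{k-1}\|^2$. We need a substitute for this inequality.

Choose integers $s\ge1$ and $t\ge0$, and define
$$
\ell:=s+t-1,\qquad\theta:=1-\varepsilon_s-\kappa_t\sqrt{\varepsilon_s/\lambda},
$$
$$
w_0:=\frac1{\sqrt\lambda},\qquad w_i:=1+\frac{\kappa_{\min(i,t)}}{\sqrt\lambda}\quad(1\le i\le\ell).
$$
Write $\|X\|_{L^2}:=(\mathbf E\|X\|^2)^{1/2}$ and $\Delta_j:=e_j-e_{j-1}$. Freezing the iterate would charge every step of the window with weight $1/\sqrt\lambda$. In the next lemma, that weight is damped by the correlation between the step and the end of the window.

**Lemma 1** *For every $k\ge\ell+1$,*
$$
\theta\|e_{k-\ell-1}\|_{L^2}\le w_0\|P_ke_{k-1}\|_{L^2}+\sum_{i=1}^{\ell}w_i\|\Delta_{k-i}\|_{L^2}. \tag{6}
$$

**Proof** By Minkowski's inequality, it suffices to prove (6) conditionally on the history up to time $k-\ell-1$. By the Markov property, we may thus assume that $k=s+t$ and that $\xi_0$ and $e_0$ are fixed. All expectations in this proof refer to that start.

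We first reweight the paths, as in the usual maximal coupling. Let $\mu:=K^s(\xi_0,\cdot)$, let $\nu:=\mu\wedge\pi$ be the minimum of the two measures, and put
$$
\chi:=\frac{d\nu}{d\mu}(\xi_s)\in[0,1].
$$
Then $\mathbf E\chi\ge1-\varepsilon_s$. Since $\nu\le\pi$ and $\pi$ is invariant, $\mathbf E[\chi f(\xi_j)]\le\int f\,d\pi$ for all $f\ge0$ and $j\ge s$. By the Cauchy–Schwarz inequality and $\chi^2\le\chi$, every vector-valued $f$ and every random vector $X$ satisfy
$$
|\mathbf E[\chi f(\xi_j)^TX]|\le\|f\|_{L^2(\pi)}\|X\|_{L^2}\qquad(j\ge s). \tag{7}
$$

Define
$$
v:=\mathbf E[\chi e_{k-1}],\qquad\rho:=(v^TMv)^{1/2},\qquad\varphi(\xi):=(P(\xi)-M)v.
$$
Then $\|P(\cdot)v\|_{L^2(\pi)}=\rho$, $\int\varphi\,d\pi=0$ and $\|\varphi\|_{L^2(\pi)}\le\rho$. Substituting $e_{k-1}=e_0+\sum_{i=1}^\ell\Delta_{k-i}$, we obtain
$$
\rho^2=\mathbf E[\chi(P_kv)^TP_ke_{k-1}]-\mathbf E[\chi\varphi(\xi_k)]^Te_0-\sum_{i=1}^\ell\mathbf E[\chi\varphi(\xi_k)^T\Delta_{k-i}]. \tag{8}
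$$

By (7), the first term is at most $\rho\|P_ke_{k-1}\|_{L^2}$.

For the second term, note that
$$
\mathbf E[\chi\varphi(\xi_k)]=\int K^t\varphi\,d\nu=-\int K^t\varphi\,d(\pi-\nu).
$$
The nonnegative measure $\pi-\nu$ is dominated by $\pi$ and has mass at most $\varepsilon_s$. Hence this vector has norm at most $\sqrt{\varepsilon_s}\,\kappa_t\rho$.

For the $i$th summand of the last term, let $j:=\min(i,t)$. Both $\chi$ and $\Delta_{k-i}$ are determined by time $k-j$, and $k-j\ge s$. We may therefore replace $\varphi(\xi_k)$ by $(K^j\varphi)(\xi_{k-j})$. By (7), the summand has modulus at most $\kappa_j\rho\|\Delta_{k-i}\|_{L^2}$.

Consequently, (8) yields
$$
\rho\le\|P_ke_{k-1}\|_{L^2}+\kappa_t\sqrt{\varepsilon_s}\,\|e_0\|+\sum_{i=1}^\ell\kappa_{\min(i,t)}\|\Delta_{k-i}\|_{L^2}.
$$
On the other hand, $M\succeq\lambda I$ gives
$$
\frac\rho{\sqrt\lambda}\ge\|v\|\ge(1-\varepsilon_s)\|e_0\|-\sum_{i=1}^\ell\|\Delta_{k-i}\|_{L^2}.
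$$
These two inequalities imply (6). (QED)

Combining the lemma with (5) gives the main estimate.

**Theorem 2** *Under the assumptions of Section 2, let $s\ge1$ and $t\ge0$ be such that $\theta>0$, and put*
$$
N:=\frac1{\theta^2}\left(\frac{1+2\sum_{i=1}^\ell\kappa_{\min(i,t)}}{\sqrt\lambda}+2\ell\right)^2.
$$
*Then, for every decomposition $b=Ax^*+\eta$ and every $k\ge0$, the iteration (3) satisfies*
$$
\mathbf E\|z^k\|_B^2\le\Big(1-\frac1N\Big)^{\max(k-\ell,0)}\|z^0\|_B^2+(N+2\ell)\,\eta^T\mathbf E[Y]\eta. \tag{9}
$$

**Proof** Let $a_k:=\mathbf E\|e_k\|^2=\mathbf E\|z^k\|_B^2$. By (5),
$$
a_j\le a_i+(j-i)\delta^2\qquad(i\le j), \tag{10}
$$
which proves (9) for $k\le\ell$.

Put $W:=\sum_{i=0}^\ell w_i$ and $\Lambda:=2W-w_0$, so that $N=\Lambda^2/\theta^2$. For $k\ge\ell$, consider the average
$$
U_k:=\frac1W\sum_{i=0}^\ell w_ia_{k-i}.
$$
By (4), $\|\Delta_j\|_{L^2}\le\|P_je_{j-1}\|_{L^2}+\delta$. Thus, for $k\ge\ell+1$, Lemma 1 gives
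$$
\theta\sqrt{a_{k-\ell-1}}\le\sum_{i=0}^\ell w_i\|P_{k-i}e_{k-i-1}\|_{L^2}+(\Lambda-W)\delta.
$$
The coefficients on the right sum to $\Lambda$. By the Cauchy–Schwarz inequality and (5),
$$
\begin{aligned}
\theta^2a_{k-\ell-1}&\le\Lambda\Big(\sum_{i=0}^\ell w_i(a_{k-i-1}-a_{k-i}+\delta^2)+(\Lambda-W)\delta^2\Big)\\
&=\Lambda W(U_{k-1}-U_k)+\Lambda^2\delta^2.
\end{aligned}
$$

Set $h:=\theta^2/(\Lambda W)$. Since $\Lambda\ge W\ge1\ge\theta$, we have $1/N\le h\le1$. The last inequality reads
$$
U_k\le U_{k-1}-h(a_{k-\ell-1}-N\delta^2).
$$
By (10), $a_{k-\ell-1}\ge U_{k-1}-\ell\delta^2$. Hence
$$
U_k-(N+\ell)\delta^2\le(1-h)\big(U_{k-1}-(N+\ell)\delta^2\big).
$$
Finally, (10) gives $U_\ell\le a_0+\ell\delta^2$ and $a_k\le U_k+\ell\delta^2$. Iterating the last display proves (9). (QED)

The proof also covers an arbitrary law of $\xi_0$, provided $\delta^2$ is replaced by $\sup_{k\ge1}\mathbf E[\eta^TY(\xi_k)\eta]$. Indeed, it uses (5) only with "$\le$" in place of equality.

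**Corollary 3** *For independent sketches, (9) contains (1).*

**Proof** Here $\varepsilon_1=0$. Take $s=1$, $t=0$ and $\lambda=1-\alpha$. Then $\ell=0$, $\theta=1$ and $N=1/(1-\alpha)$. (QED)

For general chains, define
$$
R:=1+2\sum_{i\ge1}\kappa_i.
$$
The definition of $r$ gives $r\le R\le4r$. If $\kappa_1<1$, then also $R\le(1+\kappa_1)/(1-\kappa_1)$.

**Corollary 4** *Under the assumptions of Section 2, the error bound in (2) holds with a number $H$ satisfying*
$$
H\le2\Big(6\tau+\frac{16r}{\sqrt\lambda}\Big)^2 \tag{11}
$$
*and, uniformly over chains and systems,*
$$
H\le(1+o(1))\frac{R^2}\lambda\qquad\text{as }\tau^2\lambda\to0. \tag{12}
$$

**Proof** Since $2\ell\le\sqrt N\le N$, inequality (9) implies the bound in (2) with $H=N+2\ell\le2N$.

Take $t:=r\lceil\log_2(2/\sqrt\lambda)\rceil$. Then $\kappa_t\le\sqrt\lambda/2$ and $t\le2r/\sqrt\lambda$. It follows that
$$
\theta\ge1-\varepsilon_s-\tfrac12\sqrt{\varepsilon_s},\qquad\theta\sqrt N\le\frac R{\sqrt\lambda}+3s+2t.
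$$
For $s=\tau$ we have $\theta\ge1/2$, which gives (11).

For $s=\tau\lceil(\tau^2\lambda)^{-1/4}\rceil$ and $\tau^2\lambda\to0$, we have $\theta\to1$ and $s\sqrt\lambda\to0$. Also $t\sqrt\lambda/R\to0$, because $R\ge r$. Together with $2\ell\le\sqrt N$, this gives (12). We take the smaller of the two values of $H$. (QED)

We apply this to the two algorithms treated in [5].

**Corollary 5** *Fix $\beta<1$ and let $\lambda=\lambda_{\min}(A^TA)/\|A\|_F^2$. Let the row or column indices follow a stationary random walk on a regular graph with $\kappa_1\le\beta$. The following hold with $C=\big(\frac{1+\beta}{1-\beta}\big)^2+o(1)$ as $n\to\infty$.*

*(i) If the rows have equal norms and $\log^2m=o(n)$, the Kaczmarz method satisfies*
$$
\mathbf E\|z^k\|_2^2\le2e^{-k\lambda/C}\|z^0\|_2^2+C\frac{\|\eta\|_2^2}{\lambda_{\min}(A^TA)}.
$$

*(ii) If the columns have equal norms and $x^*$ is the least squares solution, coordinate descent satisfies*
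$$
\mathbf E\|Az^k\|_2^2\le2e^{-k\lambda/C}\|Az^0\|_2^2.
$$

**Proof** In (i), $B=I$, the sketch is a column of the identity, and $\mathbf E[Y]=I/\|A\|_F^2$. In (ii), $B=A^TA$, the sketch is a column of $A$, and $\mathbf E[Y]=AA^T/\|A\|_F^2$, so $\delta=0$. In both cases $1-\alpha=\lambda\le1/n$.

A walk on $V$ vertices has $\varepsilon_j\le\sqrt V\beta^j$, so $\tau=O(\log V)$. Hence $\tau^2\lambda\to0$, and (12) applies. (QED)

## 4. Optimality of the estimate

We now construct systems with large limiting error. The examples use block sketches, and two of them have large dimension. They concern the general framework, and we do not claim that the estimate is optimal for single-row sketches or for each fixed $n$.

The first lemma converts a slowly decaying product of projections into a large horizon.

**Lemma 6** *Let $(\sigma_k)$ be a stationary chain on a finite set. Let $P(\sigma)$ be orthogonal projections with $\mathbf EP(\sigma_0)\succeq\lambda I$, and let $g(\sigma)$ be unit vectors. Put*
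$$
y_0:=g(\sigma_0),\qquad y_j:=(I-P(\sigma_j))y_{j-1},
$$
*and let $\Gamma<\sum_{j\ge0}\mathbf E\|y_j\|^2$. Then there are an inconsistent system and a finite stationary sketch chain, with $B=I$, $1-\alpha\ge\lambda$ and $\delta>0$, such that for every $x^0$*
$$
\liminf_{k\to\infty}\mathbf E\|z^k\|^2\ge\Gamma\delta^2. \tag{13}
$$
*Here $x^*$ is the least squares solution. The sketch chain has the same $\varepsilon_j$ and $\kappa_j$ as $(\sigma_k)$, and it is reversible if $(\sigma_k)$ is.*

**Proof** For each state $\sigma$, include the three blocks of equations
$$
P(\sigma)x=0,\qquad x=g(\sigma),\qquad x=-g(\sigma).
$$
Then $A^Tb=0$ and $b\ne0$, so $x^*=0$ and $\eta=b$.

At time $k$, use an independent draw to select one of the three blocks of $\sigma_k$, with probabilities $1-p$, $p/2$ and $p/2$. Adjoining this draw to the state preserves $\varepsilon_j$, $\kappa_j$ and reversibility. Moreover, $\delta^2=p$ and $M=(1-p)\mathbf EP(\sigma_0)+pI\succeq\lambda I$.

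The second and third blocks reset the iterate to $\pm g(\sigma_k)$. Conditioning on the time of the last reset gives
$$
\mathbf E\|z^k\|^2\ge\sum_{j<k}p(1-p)^j\,\mathbf E\|y_j\|^2.
$$
By monotone convergence, (13) holds for sufficiently small $p>0$. (QED)

**Theorem 7** *There is an absolute constant $c_0>0$ with the following property. For all $0<\lambda\le1/2$ and all integers $1\le r_0\le\tau_0$, some inconsistent system and finite stationary sketch chain with $1-\alpha\ge\lambda$, $r\le r_0$, $\tau\le\tau_0$ and $\delta>0$ satisfy (13) with*
$$
\Gamma=c_0\Big(\tau_0^2+\frac{r_0^2}\lambda\Big).
$$

**Proof** It suffices to give one example for each term.

*The term $r_0^2/\lambda$.* We may assume $\lambda\le1/500$, since otherwise this term is at most $500\tau_0^2$. Put $c:=\sqrt{500\lambda}\le1$.

Let $\zeta_j$ be independent Bernoulli variables with mean $1/(2r_0)$, and let $\sigma_k:=(\zeta_k,\dots,\zeta_{k-r_0+1})$. This chain forgets its start after $r_0$ steps, so $r,\tau\le r_0$. Define
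$$
\psi_k:=\max_{0\le i<r_0}\frac{\min(i+1,r_0-i)}{r_0}\,\zeta_{k-i}\in[0,1].
$$
Then $|\psi_k-\psi_{k-1}|\le1/r_0$ and $\Pr(\psi_k=0)\ge1/2$. At least half of the coefficients in the maximum are at least $1/4$, so $\Pr(\psi_k\ge1/4)\ge1-e^{-1/4}>1/5$.

In $\mathbb R^2$, take $g:=(\cos c\psi,\sin c\psi)^T$ and $P:=I-gg^T$. A unit vector $v$ with polar angle $\vartheta$ has $v^TPv=\sin^2(\vartheta-c\psi)$. If $|\sin\vartheta|\ge c/10$, the event $\psi=0$ gives $\mathbf E[v^TPv]\ge c^2/200$. Otherwise, on the event $\psi\ge1/4$,
$$
|\sin(\vartheta-c\psi)|\ge\sin(c/4)-c/10\ge c/10,
$$
so $\mathbf E[v^TPv]\ge c^2/500$. Thus $\mathbf EP\succeq\lambda I$.

Each step turns $y_j$ through an angle of at most $c/r_0$. Therefore
$$
\sum_{j\ge0}\|y_j\|^2\ge\sum_{j\ge0}\cos^{2j}(c/r_0)>\frac{r_0^2}{500\lambda},
$$
and Lemma 6 applies.

*The term $\tau_0^2$.* We use the graphs of Lubotzky, Phillips and Sarnak [13]. For every prime $q\equiv1\pmod{68}$, they construct an $18$-regular graph on $q(q^2-1)/2$ vertices with girth at least $2\log_{17}q$. Its adjacency eigenvalues, other than the simple eigenvalue $18$, have modulus at most $2\sqrt{17}$.

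Given an integer $L\ge1$, the prime number theorem for progressions provides such a prime with $17^{2L}<q=O(17^{2L})$. The girth then exceeds $4L$. The random walk $(\sigma_k)$ on this graph has $r=1$ and $\tau\le C_0L$ for an absolute constant $C_0$.

By a path we mean a non-backtracking walk with at most $L^2$ edges, possibly none. Take an orthonormal basis $\{f_\omega\}$ indexed by paths, and let $\omega[j]$ be the initial segment of $\omega$ with $j$ edges. If $\omega$ has fewer than $L$ edges, put $G(\omega):=f_{\omega[0]}$. If it has $iL+j$ edges, with $i\ge1$ and $0\le j<L$, put
$$
G(\omega):=\cos\frac{\pi j}{2L}\,f_{\omega[(i-1)L]}+\sin\frac{\pi j}{2L}\,f_{\omega[iL]}.
$$
Let $I-P(\sigma)$ project onto the span of the vectors $G(\omega)$ with $\omega$ ending at $\sigma$. Let $g(\sigma)$ be the basis vector of the path at $\sigma$ with no edges.

Suppose $G(\omega)$ and $G(\omega')$ have a common nonzero coordinate. Then $\omega$ and $\omega'$ extend a common initial segment by fewer than $2L$ edges each. By the girth bound, a non-backtracking walk with at most $2L$ edges is determined by its endpoints. This has two consequences.

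- If $\omega$ and $\omega'$ end at the same vertex, then $\omega=\omega'$. Hence the vectors spanning $\ker P(\sigma)$ are orthonormal.
- If they end at adjacent vertices, then $\omega'$ arises from $\omega$ by appending the connecting edge and cancelling a backtrack if one occurs.

By induction, for $j\le L^2$ the vector $y_j$ is a multiple of $G(\omega_j)$, where $\omega_j$ is the walk $\sigma_0,\dots,\sigma_j$ with all backtracks cancelled. Also $G(\omega_j)^TG(\omega_{j-1})\ge\cos(\pi/(2L))$. For $j\le L^2/5$, it follows that
$$
\|y_j\|^2\ge1-\frac{j\pi^2}{4L^2}\ge\frac12.
$$
Hence $\sum_j\mathbf E\|y_j\|^2>L^2/10$.

It remains to bound $\mathbf EP$. The kernel of $P(\sigma)$ involves only those $f_\omega$ for which $\omega$ ends within distance $2L-1$ of $\sigma$. By the girth bound, a sphere of radius $2L$ has more vertices than the ball of radius $2L-1$, so that ball contains at most half of all vertices. Thus $\mathbf E\|(I-P(\sigma_0))y\|^2\le\|y\|^2/2$ for every $y$, that is, $\mathbf EP\succeq I/2$.

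If $\tau_0\ge C_0$, apply Lemma 6 with $L=\lfloor\tau_0/C_0\rfloor$. Otherwise apply it to the one-state chain with $n=1$ and $P=1$, for which the sum equals $1$. (QED)

The first chain in this proof is not reversible in general. The next theorem shows that reversible chains also require the square of the relaxation time. For fixed $\beta$ and $\lambda\to0$, its examples satisfy $\tau^2\lambda\to0$, so they show that the constant in (12) is correct within the factor $(1+\beta)^2<4$.

**Theorem 8** *Let $0\le\beta<1$, $\gamma:=1-\beta$ and $0<\lambda\le1/36$. There are an inconsistent system and a finite stationary reversible sketch chain with $1-\alpha\ge\lambda$, $\delta>0$, $\kappa_j=\beta^j$ and $\tau=O(\gamma^{-1}\log(1/(\lambda\gamma)))$ that satisfy (13) with*
$$
\Gamma=\frac{1-5\sqrt\lambda}{\lambda(1-\beta)^2}.
$$

**Proof** Define $c\le1/5$ by $c/(1+c)=\sqrt\lambda$, and put $d:=\lceil2/(\gamma c^3)\rceil$. The chain runs on $\{\pm1\}^d$. At each step, every entry is independently redrawn, uniformly, with probability $\gamma$. This chain is reversible, with $\kappa_j=\beta^j$ and $\varepsilon_j\le d\beta^j$.

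*The projections.* We use a truncated full Fock space and its annihilation operators. For a large integer $D$, let $V_j:=(\mathbb R^d)^{\otimes j}$ for $0\le j<D$, and let $V_D$ be a second copy of $V_{D-1}$. Put $V:=V_0\oplus\dots\oplus V_D$, and let $J$ be the projection of $V$ onto $V':=V_0\oplus\dots\oplus V_{D-1}$. Define $F_\sigma:V\to V'$ as follows.

- It vanishes on $V_0$.
- For $1\le j<D$, it sends $v\otimes w\in\mathbb R^d\otimes V_{j-1}=V_j$ to $d^{-1/2}(\sigma^Tv)w$.
- It sends $V_D$ to $V_{D-1}$ by multiplication by the first entry of $\sigma$.

Then $F_\sigma^T$ is an isometry. Moreover, $F_\sigma=\sum_i\sigma(i)F_i$ is linear in the entries $\sigma(i)$, and
$$
\sum_i\|F_iy\|^2\le\frac{\|y\|^2}d+\|y-Jy\|^2. \tag{14}
$$

Let $C_\sigma:=F_\sigma-cJ$ and $P(\sigma):=C_\sigma^T(C_\sigma C_\sigma^T)^{-1}C_\sigma$. The singular values of $C_\sigma^T$ lie in $[1-c,1+c]$, so
$$
\frac{\|C_\sigma y\|}{1+c}\le\|P(\sigma)y\|\le\frac{\|C_\sigma y\|}{1-c}. \tag{15}
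$$
For uniform $\sigma$ we have $\mathbf EF_\sigma=0$. Hence
$$
\mathbf E\|C_\sigma y\|^2\ge\|y-Jy\|^2+c^2\|Jy\|^2\ge c^2\|y\|^2,
$$
and $\mathbf EP\succeq\lambda I$. Let $g$ be a fixed unit vector of $V_0$.

*The last summand is negligible.* Let $T$ multiply $V_j$ by $2^j$. Conjugation by $T$ halves $F_\sigma$ and doubles $F_\sigma^T$. Writing $F'$ for the restriction of $F_\sigma$ to $V'$, we have
$$
C_\sigma C_\sigma^T=(1+c^2)I-c(F'+F'^T).
$$
Thus $\|T(C_\sigma C_\sigma^T)^{-1}T^{-1}\|\le(1-5c/2)^{-1}\le2$, and
$$
\|T(I-P(\sigma))T^{-1}\|\le1+2(2+c)(\tfrac12+c)\le5.
$$
Therefore $\|y_j-Jy_j\|\le5^j2^{-D}$, which tends to zero as $D\to\infty$ for each fixed $j$.

*The loss in one step.* Since $C_\sigma g=-cg$, (15) gives $\|y_1\|^2\ge1-c^2/(1-c)^2$.

For $j\ge2$, we have $F_{\sigma_{j-1}}y_{j-1}=cJy_{j-1}$. Given the past, the entries of $\sigma_j$ are independent, with means $\beta\sigma_{j-1}(i)$ and variance at most $2\gamma$. Hence $C_{\sigma_j}y_{j-1}$ has conditional mean $-\gamma cJy_{j-1}$ and total conditional variance at most $2\gamma\sum_i\|F_iy_{j-1}\|^2$. By (14), (15) and $2\gamma/d\le\gamma^2c^3$,
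$$
\mathbf E\|y_j\|^2\ge(1-\mu)\,\mathbf E\|y_{j-1}\|^2-4\cdot25^{j-1}4^{-D},\qquad\mu:=\frac{\gamma^2c^2(1+c)}{(1-c)^2}<1.
$$
Fatou's lemma now yields
$$
\liminf_{D\to\infty}\sum_{j\ge1}\mathbf E\|y_j\|^2\ge\frac{1-c^2/(1-c)^2}\mu=\frac{(1-3\sqrt\lambda)(1-\sqrt\lambda)^2}{\lambda\gamma^2}>\frac{1-5\sqrt\lambda}{\lambda\gamma^2}.
$$
Choose $D$ large and apply Lemma 6. (QED)
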